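\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Optimality of Invariant Models under Sparse Mechanism Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on an invariant set of covariates is minimax for domain generalization if the test task may change the mechanisms of all other covariates at once. We determine how much of this freedom is needed when the changed mechanisms are few and unknown. Without any assumption on the form of the mechanisms, we prove that the invariant predictor is minimax among all measurable predictors as soon as two admissible sets of intervention targets together cover the children of the response. Changing half of the children is therefore enough, and the condition cannot be weakened in general. For Gaussian mechanisms, we find the smallest number of interventions that makes the invariant predictor exactly minimax, up to universal constants and for every vector of coefficients. With $m$ children of standardized strength $\gamma$, it is of order $\min\{m,1+m^2\gamma^2\}$. In particular, three interventions can be enough for arbitrarily many children. For every number of interventions, we also give the minimax risk in this model up to universal constants, and a predictor based on a weighted median that attains it.
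\end{abstract}

\section{Introduction}

A predictor is often deployed on a distribution other than the ones it was trained on. Guarantees are then possible only if something is shared between training and testing. A causal model suggests what this may be: the conditional distribution of the response given a suitable subset of the covariates. Predicting from this subset is safe, but it discards the remaining covariates, which may be very informative. We ask how many mechanisms have to be allowed to change before discarding them is the best one can do.

\subsection{Domain generalization and sparse shifts}

Let $Y\in\R$ be a response and $\X\in\R^p$ a vector of covariates. In domain generalization, one has access to training tasks $\PP^1,\dots,\PP^D$ and seeks a function $f$ with small risk
\[
\cE_{\PP^T}(f)=\E_{\PP^T}(Y-f(\X))^2
\]
on an unseen test task $\PP^T$. A set $S$ is \emph{invariant} if the conditional of $Y$ given $\X_S$ is common to all tasks. The \emph{invariant predictor} is $f_S(\mathbf x)=\E[Y\mid \X_S=\mathbf x_S]$.

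\citet[Theorems~1 and~4]{rojas} prove that $f_S$ minimizes the worst-case risk over all test tasks that share this conditional. Their adversary makes every covariate outside $S$ independent of $(\X_S,Y)$. The sparse mechanism shift hypothesis \citep{scholkopf} says instead that a new task typically differs from an old one in a few mechanisms, whose identity is unknown. Such a task leaves some children of $Y$ informative, and the learner does not know which ones.

\subsection{Prior work}

One line of work establishes \textbf{minimax optimality of invariant models} over smaller classes of tasks. \citet[Proposition~3.1]{christiansen} show that the causal function is minimax if the class contains a confounding-removing intervention. \citet[Theorem~5]{kuehne} prove minimax optimality of the stable blanket of \citet{pfister} among all measurable predictors. They assume known targets and interventions strong enough to make the discarded descendants conditionally independent of $Y$. These are the closest results to ours. Like the original theorem, they rest on a single task in which the invariant predictor equals $\E[Y\mid\X]$. Known targets are also assumed by \citet{subbaswamy} and \citet{liu}. Guarantees among linear predictors are given by \citet{anchor} and \citet[Proposition~3.2]{christiansen}.

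Unknown targets are standard in the study of \textbf{compromised sensors}. \citet{mo14} and \citet{mo15} show that an optimal detector or estimator ignores all measurements if half of them can be manipulated. Their attacker knows the state and all measurements. \citet{ren} study the decay rate of the error probability when an unknown set of sensors is compromised. The threshold of one half, and the idea of letting one half of the sensors imitate another state, come from this literature and from symmetrizable channels \citep{csiszar}. For testing between two simple hypotheses, \citet{marano} find the fraction of compromised sensors that makes the hypotheses indistinguishable. It is governed by their total variation distance.

In \textbf{robust statistics}, the median and the associated two-point lower bounds are classical for identically distributed Gaussian observations \citep{huber,chen}. \citet{peng} treat contamination close to the breakdown point, and \citet{chaudhuri} use weighted medians when the probabilities of corruption differ between observations.

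\subsection{Contribution}

Theorem~\ref{thm:cover} obtains the conclusion of \citet{rojas} against a much weaker adversary, and shows that its hypothesis is sharp. It applies to classes in which $f_S$ is suboptimal in \emph{every} task, so that the sufficient conditions of \citet[Proposition~3.1]{christiansen} and \citet{kuehne} fail. The targets are fixed within a task and cannot depend on the data. The noise of $Y$ need not be additive or symmetric.

Theorem~\ref{thm:critical} is our main technical result. For each Gaussian model, it determines up to universal constants the number of interventions at which $f_S$ becomes exactly minimax. This number can be far below half of the children. For $m$ weak children of strength $\gamma$, it scales as $1+m^2\gamma^2$, whereas total variation would suggest $m\gamma$.

Theorem~\ref{thm:risk} gives the order of the minimax risk in these models for every number of interventions. All three results concern population quantities, as does the theorem they extend.

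\subsection{Organization of the paper}

Section~\ref{sec:inv} states the assumptions and the two results on exact optimality, and interprets them causally. Section~\ref{sec:below} treats prediction when there are too few interventions for $f_S$ to be optimal. Proofs are in Appendix~\ref{app}.

\section{Invariant conditionals under sparse shifts}\label{sec:inv}

Write $V=\X_S$ and let $N=\{1,\dots,|N|\}$ index the other covariates. We take $\PP^1$ as a reference task and factorize it as
\begin{equation}\label{eq:fact}
\PP^1(dv,dy,dx_N)=\mu^1(dv)\,K_Y(dy\mid v)\prod_{j\in N}K_j(dx_j\mid v,y,x_{<j}).
\end{equation}
Every distribution has such a factorization, and we fix versions of the kernels. We call $j\in N$ a \emph{child} if $K_j$ depends on $y$. The set of children is $\CH$, and $m=|\CH|$.

A \emph{shift at $I\subseteq N$} is a distribution obtained from \eqref{eq:fact} by replacing $\mu^1$ with any law $\mu$, and the kernels $K_j$, $j\in I$, with any kernels. We call the elements of $I$ \emph{targets}. For a nonempty family $\cA$ of subsets of $N$, let $\cP_\cA$ consist of all shifts at members of $\cA$, and let $\cP_\cA(\mu)$ consist of those with $V\sim\mu$. If $\cA$ is the family of all sets of size at most $k$, we write $\cP_k$ and $\cP_k(\mu)$. We use the following assumptions.

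\begin{itemize}
\item[(A1)] For every $v$, the invariant conditional $K_Y(\cdot\mid v)$ has a mean $f_S(v)$ and a finite variance $\sigma^2(v)$.
\item[(A1$'$)] The test task belongs to $\cP_\cA$. The learner knows $\cA$, but not the targets.
\item[(A2)] We have $m\ge1$, and the kernels of $Y$ and of its children are given by
\[
Y=f_S(V)+\sigma\eps,\qquad X_j=b_jY+g_j(V,X_{<j})+\sigma_j\eta_j\quad(j\in\CH),
\]
with independent standard normal noise variables, $\sigma,\sigma_j>0$ and $b_j\ne0$. The measurable functions $f_S$ and $g_j$, and all other kernels, are arbitrary.
\end{itemize}

Assumptions (A1) and (A1$'$) hold throughout, and (A2) is used only where stated. It covers all nondegenerate linear Gaussian models with at least one child. Under (A2), each child has an observable \emph{residual} and a \emph{strength},
\begin{equation}\label{eq:resid}
Z_j=\operatorname{sign}(b_j)\,\frac{X_j-b_jf_S(V)-g_j(V,X_{<j})}{\sigma_j},\qquad \gamma_j=\frac{\sigma|b_j|}{\sigma_j}.
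\end{equation}
Unless $j$ is a target, $Z_j$ equals $\gamma_j\eps$ plus standard normal noise.

\subsection{Exact optimality of the invariant predictor}

\paragraph{Optimality against a sparse adversary.}
We call $f_S$ \emph{minimax} over a class of tasks if it minimizes the supremum of the risk over that class among all measurable functions $f:\R^p\to\R$.

\begin{theorem}[Two sets of targets]\label{thm:cover}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\CH\subseteq I\cup J$ for some $I,J\in\cA$. Then, for every $\mu$ and every measurable $f$,
\[
\sup_{\PP^T\in\cP_\cA(\mu)}\cE_{\PP^T}(f)\ \ge\ \int\sigma^2(v)\,\mu(dv).
\]
The right-hand side is the risk of $f_S$ in every task of $\cP_\cA(\mu)$. Hence $f_S$ is minimax over $\cP_\cA(\mu)$ and over $\cP_\cA$.
\item[(ii)] Suppose that (A2) holds and that $\sum_{j\in\CH\setminus(I\cup J)}\gamma_j^2\ge1$ for all $I,J\in\cA$. Then $f_S$ is minimax neither over $\cP_\cA$ nor over any $\cP_\cA(\mu)$.
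\end{enumerate}
In particular, under (A2) with all $\gamma_j\ge1$, the invariant predictor is minimax if and only if two members of $\cA$ cover $\CH$. For $\cP_k$, this condition reads $2k\ge m$.
\end{theorem}

The tasks used to prove (i) only feed a false value of $Y$ into the original kernels. They therefore have densities whenever $\mu$ and these kernels do, and the case $\cA=\{N\}$ recovers Theorems~1 and~4 of \citet{rojas}.

Under (A2), any task with fewer than $m$ targets has a residual that is correlated with $\eps$, so $f_S$ is not optimal in that task. An argument based on one least favourable task thus needs $k\ge m$. The proof of (i) uses a mixture of tasks. Two groups of children report two different values of $Y$, and the false value is chosen so that the unordered pair does not move the conditional mean.

\paragraph{The critical number of interventions.}
Theorem~\ref{thm:cover} leaves open what happens when the children are weak. Assume (A2), and list the pairs $(Z_j,\gamma_j)$ so that $\gamma_1\ge\dots\ge\gamma_m$. This listing is unrelated to the order in \eqref{eq:fact}. The risk of $f_S$ is always $\sigma^2$, and the classes $\cP_k$ are nested. There is therefore a number $k^*$ such that $f_S$ is minimax over $\cP_k$ if and only if $k\ge k^*$. Define
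\begin{equation}\label{eq:Lambda}
\Lambda=\max_{t\ge0}\Big\{\sum_{j=1}^m\min(1,t\gamma_j)-t^2\Big\}>0 .
\end{equation}

\begin{theorem}[Critical sparsity]\label{thm:critical}
There is a universal constant $C$ such that every model satisfying (A2) has
\[
\frac{\Lambda}{11}\ <\ k^*\ \le\ \min\big\{3\lceil C\Lambda\rceil,\ \lceil m/2\rceil\big\}.
\]
The same bounds hold with $\cP_k(\mu)$ in place of $\cP_k$, for every $\mu$.
\end{theorem}

Thus $k^*\asymp1+\Lambda$, where $\asymp$ denotes equality up to universal constant factors. Since $\Lambda\le(\sum_j\gamma_j)^2/4$, three interventions suffice whenever $\sum_j\gamma_j$ is below a universal constant, however large $m$ is. This is an exact statement: at least $m-3$ children are informative in every task, yet no predictor improves the worst-case risk by any positive amount.

\paragraph{Children of equal strength.}
Let $\gamma_j=\gamma$ for all $j$. Then $\Lambda=m^2\gamma^2/4$ if $m\gamma^2\le2$, and $\Lambda=m-\gamma^{-2}$ otherwise. Hence
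\[
k^*\asymp\min\{m,\ 1+m^2\gamma^2\}.
\]
For example, $\gamma=m^{-a}$ with $1/2\le a\le1$ gives $k^*\asymp m^{2-2a}$. Theorem~\ref{thm:cover} adds that $(m-\gamma^{-2})/2<k^*\le\lceil m/2\rceil$. So $k^*/m\to1/2$ if both $m$ and $m\gamma^2$ tend to infinity.

\subsection{Relation to causality}

Let $\PP^1$ be induced by an acyclic structural equation model with independent noise variables. Take $S$ to be the non-descendants of $Y$, and order $N$ topologically. Then $f_S$ is the regression on the causal parents, the $K_j$ are the causal mechanisms, and $\CH$ consists of the variables whose mechanism uses $Y$. A shift at $I$ is an intervention on $X_I$, combined with any change in the law of the non-descendants. The kernels have the same interpretation whenever $S\cup\{Y\}$ contains the parents of all its members. If there are hidden variables, the theorems still apply, but the $K_j$ are then observed conditionals and need not be mechanisms.

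Only interventions on children matter. Our lower bounds on the risk change no other kernel, and our upper bounds hold however many other kernels $K_j$ are changed.

A replaced mechanism may read variables that were not among its parents. This is also the case in the class of \citet{rojas}, and \citet{kuehne} allow it through action sets. In Theorem~\ref{thm:cover}(i), the only new input is $V$. If $\mu$ is a point mass, as after a hard intervention on the non-descendants, no new input is needed.

\section{Predicting below the critical sparsity}\label{sec:below}

For $k<k^*$, some predictor beats $f_S$, but the gain can be very small. We now determine when it is large. Assume (A2), keep the listing $\gamma_1\ge\dots\ge\gamma_m$, and put
\[
B_k(\delta)=\sum_{j\le\min(2k,m)}e^{-\gamma_j^2\delta^2},\qquad
\Psi_k(\delta)=\sum_{2k<j\le m}\frac{\gamma_j^2\delta^2}{1+\gamma_j\delta\,B_k(\delta)} .
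\]
The function $\Psi_k$ is continuous and nondecreasing, and vanishes at zero. Let $\delta_k\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:delta}
\delta^2+\Psi_k(\delta)=1 .
\end{equation}

\paragraph{Proposed predictor.}
If $\delta_k^2\ge1/2$, let $f_k=f_S$. Otherwise $2k<m$, and we define weights
\[
w_j=1\quad(j\le2k),\qquad
w_j=\min\Big\{1,\ \gamma_j\delta_k\,\frac{\max(1,B_k(\delta_k))}{\max(1,\gamma_{2k+1}\delta_k)}\Big\}\quad(j>2k).
\]
Let $\hat\eps$ be the smallest weighted median of the numbers $Z_j/\gamma_j$, and let $f_k=f_S+\sigma\hat\eps$.

\begin{theorem}[Minimax risk]\label{thm:risk}
There are universal constants $c,C>0$ such that, under (A2), for all $k\ge0$ and all $\mu$,
\[
c\,\sigma^2\delta_k^2\ \le\ \inf_f\sup_{\PP^T\in\cP_k(\mu)}\cE_{\PP^T}(f)\ \le\ \sup_{\PP^T\in\cP_k}\cE_{\PP^T}(f_k)\ \le\ C\sigma^2\delta_k^2 .
\]
\end{theorem}

The expression $\sigma^2\delta_k^2$ is exact at both ends. For $k=0$ it is the Bayes risk $\sigma^2/(1+\sum_j\gamma_j^2)$, and for $2k\ge m$ it is $\sigma^2$. With equal strengths, solving \eqref{eq:delta} gives
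\[
\delta_k^2\asymp
\begin{cases}
\min\{1,\ \gamma^{-2}(1/m+k^2/m^2)\}, & k\le m/4,\\[2pt]
\min\{1,\ \gamma^{-2}\log(m/(m-2k))\}, & m/4<k<m/2 .
\end{cases}
\]
These are the known rates of the median, truncated at the prior variance. Theorem~\ref{thm:risk} extends them to arbitrary strengths, with the same $k$ in both bounds.

\section{Conclusions and further directions}

Minimax optimality of an invariant model does not require a task in which the discarded covariates are useless. It is enough that two admissible sets of targets cover the children of the response. For Gaussian mechanisms, the required number of interventions is of order $1+\Lambda$, and the minimax risk with $k$ interventions is of order $\sigma^2\delta_k^2$.

The constants in Theorems~\ref{thm:critical} and~\ref{thm:risk} are not sharp, and we do not know the exact value of $k^*$ for weak children in general. The predictor $f_k$ uses $k$ and the mechanisms of the reference task. The cost of estimating these mechanisms remains to be studied, as does the form of $\Lambda$ for other noise distributions.

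\appendix
\section{Proofs}\label{app}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Recall that $\E[\eps\,1\{\eps>t\}]=\phi(t)$.

\subsection{A reduction for the Gaussian model}

A \emph{channel with targets $I\subseteq\CH$} is a conditional law of $Z=(Z_j)_{j\in\CH}$ given $\eps$ of the form
\[
\rho(dz_I\mid\eps)\prod_{j\in\CH\setminus I}\phi(z_j-\gamma_j\eps)\,dz_j ,
\]
where $\rho$ is any kernel. A \emph{$k$-sparse channel} is a finite mixture of channels with at most $k$ targets each, \emph{with weights that do not depend on $\eps$}.

\begin{lemma}\label{lem:red}
Assume (A2).
\begin{enumerate}
\item[(a)] In every shift at $I$, the variables $\eps$ and $Z_j-\gamma_j\eps$, $j\in\CH\setminus I$, are independent and standard normal.
\item[(b)] Let $h$ be bounded and measurable. If $\E[\eps h(Z)]\ge a>0$ in all tasks of a class of shifts, then some predictor has worst-case risk below $\sigma^2$ over that class.
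\item[(c)] Let $\eps$ be standard normal and let $Z$ be drawn from a $k$-sparse channel. Then $\sup_{\PP^T\in\cP_k(\mu)}\cE_{\PP^T}(f)\ge\sigma^2\,\E\operatorname{Var}(\eps\mid Z)$ for all $\mu$ and $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j\in\CH\setminus I$, the variable $Z_j-\gamma_j\eps$ is standard normal conditionally on $(V,Y,X_{<j})$. The variable $\eps$ and all earlier residuals are functions of $(V,Y,X_{<j})$.

(b) The risk of $f_S+\lambda\sigma h(Z)$ is at most $\sigma^2(1-2\lambda a+\lambda^2\|h\|_\infty^2)$. Take $\lambda>0$ small.

(c) Draw $V\sim\mu$ and a vector $\zeta$ of independent uniform variables, independently of each other and of $(\eps,Z)$. Set $Y=f_S(V)+\sigma\eps$ and construct $X_N$ in the order of \eqref{eq:fact}. For a child, solve \eqref{eq:resid} for $X_j$. For any other $j$, sample from $K_j$ using $\zeta_j$, which does not require $Y$. Then $\X$ is a fixed function of $(V,Z,\zeta)$.

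If $Z$ comes from a channel with targets $I$, then for each $j\notin I$ the conditional law of $X_j$ given $(V,Y,X_{<j})$ is $K_j$. Each component of the mixture therefore gives a task in $\cP_k(\mu)$. The average risk of $f$ over these tasks has the form $\sigma^2\E(\eps-h(V,Z,\zeta))^2$. This is at least $\sigma^2\E\operatorname{Var}(\eps\mid Z)$, because $(V,\zeta)$ is independent of $(\eps,Z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

\paragraph{Part (i).}
We combine symmetrization with the two-point decomposition of a centred law that is used in Skorokhod embedding \citep[see][]{obloj}. A shift at a set is also a shift at each superset. After shrinking $I$ and $J$, we may thus assume that they partition $\CH$.

Let $\nu_v$ be the law of $e=Y-f_S(v)$ given $V=v$. With $e^\pm=\max(\pm e,0)$, put $c_v=\int e^+\,\nu_v(de)=\int e^-\,\nu_v(de)$. Define the probability measures $\nu_v^\pm(de)=e^\pm\nu_v(de)/c_v$. If $c_v=0$, let both be the point mass at zero. For $u\in(0,1)$, let $a_\pm(v,u)$ be the lower $u$-quantile of $\nu_v^\pm$, which is jointly measurable in $(v,u)$. Set
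\[
e'=\begin{cases}a_-(v,u),&e>0,\\ a_+(v,u),&e\le0.\end{cases}
\]
Let $\PP_{I,u}\in\cP_\cA(\mu)$ be the task in which each $K_j$, $j\in I$, receives $f_S(v)+e'$ in place of $y$. Define $\PP_{J,u}$ in the same way, and let
\[
\bar\PP=\frac12\int_0^1(\PP_{I,u}+\PP_{J,u})\,du .
\]

Write $L_v(\cdot\mid a,b)$ for the law of $X_N$ when the children in $I$ receive $f_S(v)+a$ and those in $J$ receive $f_S(v)+b$. No other kernel $K_j$ uses $y$. Under $\bar\PP$, the law of $X_N$ given $(v,e,e')$ is therefore
\[
\bar L_v(\cdot\mid e,e')=\tfrac12L_v(\cdot\mid e',e)+\tfrac12L_v(\cdot\mid e,e'),
\]
which is symmetric in $(e,e')$. Given $(v,e)$, the variable $e'$ has law $\nu_v^-$ if $e>0$ and $\nu_v^+$ otherwise. For every Borel set $A$, symmetry now gives
\[
\E_{\bar\PP}[e\,1_A(X_N)\mid V=v]
=c_v\iint\bar L_v(A\mid e,e')\,\big\{\nu_v^+(de)\nu_v^-(de')-\nu_v^-(de)\nu_v^+(de')\big\}=0 .
\]
So, given $V=v$, the conditional mean of $Y$ given $X_N$ is $f_S(v)$. Hence $\E_{\bar\PP}[(Y-f(\X))^2\mid V=v]\ge\sigma^2(v)$. We integrate over $\mu$ and use that the supremum of the risks is at least their average. The statement for $\cP_\cA$ follows by taking the supremum over $\mu$.

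\paragraph{Part (ii).}
For $t>0$, define
\[
h(z)=\max_{J\in\cA}\ \prod_{j\in\CH\setminus J}\min\{1,(z_j-\gamma_jt)^+\}\in[0,1].
\]
Consider a shift at $I\in\cA$. If $\eps>t$ and $Z_j-\gamma_j\eps>1$ for all $j\in\CH\setminus I$, then $h(Z)=1$. If $\eps<0$ and $h(Z)>0$, then there is $J\in\cA$ with $Z_j-\gamma_j\eps>\gamma_jt$ for all $j\in\CH\setminus(I\cup J)$. By Lemma~\ref{lem:red}(a),
\[
\E[\eps h(Z)]\ \ge\ \phi(t)\bar\Phi(1)^m-\phi(0)\sum_{J\in\cA}\ \prod_{j\in\CH\setminus(I\cup J)}\bar\Phi(\gamma_jt).
\]
We have $\bar\Phi(x)\le\min(1,1/x)e^{-x^2/2}$ for $x>0$. By hypothesis, each product is thus at most $e^{-t^2/2}/(t\min_j\gamma_j)$. For large $t$, we obtain a positive lower bound that does not depend on the task. Lemma~\ref{lem:red}(b) completes the proof. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:critical}}

Let $U(t)=\sum_j\min(1,t\gamma_j)$. This function is concave and $U(0)=0$. We apply Lemma~\ref{lem:red}(b) to
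\[
h(z)=\prod_{j=1}^m\big(\tfrac12+1\{z_j>0\}\big).
\]
In a task of $\cP_k$, the product of the factors belonging to targets lies between $2^{-k}$ and $(3/2)^k$. Given $\eps$, the other factors are independent with means $\frac12+\Phi(\gamma_j\eps)$. These means are at most $1$ if $\eps<0$.

On $[0,\infty)$, the function $\log(\frac12+\Phi(x))$ is concave and increasing. It vanishes at $0$ and exceeds $1/4$ at $1$, so it is at least $\min(1,x)/4$. For every $t\ge0$, it follows that
\[
\E[\eps h(Z)]\ \ge\ 2^{-k}\phi(t)\,e^{(U(t)-k)/4}-(3/2)^k\phi(0).
\]
This is positive if $U(t)/4-t^2/2>k(\frac14+\log3)$. Let $t_0$ attain the maximum in \eqref{eq:Lambda} and take $t=t_0/2$. By concavity, $U(t)/4-t^2/2\ge\Lambda/8$. Since $\frac14+\log3<\frac{11}8$, the predictor $f_S$ is not minimax for $k\le\Lambda/11$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:critical}}

The bound $\lceil m/2\rceil$ is Theorem~\ref{thm:cover}(i). For the other bound, Lemma~\ref{lem:red}(c) shows that it suffices to construct a $3\lceil C\Lambda\rceil$-sparse channel with $\E[\eps\mid Z]=0$. We do so by writing $\eps$ times the joint density as a derivative in $\eps$, as in the zero-bias transformation \citep{goldstein}. The first step treats one block of weak children. We denote the input of its channel by $\tau$.

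\begin{lemma}[Three targets]\label{lem:three}
There is a universal $\kappa\in(0,1)$ with the following property. For every finite collection of positive strengths with $\sum_j\gamma_j\le\kappa$, there are $3$-sparse channels with densities $r(z\mid\tau)$ and $q(z\mid\tau)$ such that, for each $z$, the function $r(z\mid\cdot)$ is continuous on $\R$, continuously differentiable away from $0$, and
\begin{equation}\label{eq:ode}
\partial_\tau r=\tau\,(r-q)\qquad(\tau\ne0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta\in(0,1/16]$ be a small constant, to be fixed below, and let $\kappa=\beta/18$. Put $\Gamma=\sum_j\gamma_j$ and $\pi_j=\gamma_j/\Gamma$. The constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\beta$, on $\tau$, or on the strengths and their number.

\emph{Step 1: construction.} For $x\ge0$, define
\[
\omega(x,\tau)=x\min(1,|\tau|x),\qquad d(x,\tau)=(\omega(x,\tau)-|\tau|)^+,\qquad
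W(x,\tau)=\exp\Big(\beta\int_{|\tau|}^\infty d(x,s)\,ds\Big).
\]
All three functions are continuous and nondecreasing in $x$. If $x\le|\tau|$, then $d=0$ and $W=1$. Moreover,
\[
d\le\min(x,|\tau|x^2),\qquad 1\le W\le e^{\beta x^2},\qquad \partial_\tau W=-\beta\,d\,W\quad(\tau>0).
\]
Write $W_i=W(|z_i|,\tau)$, $d_i=d(|z_i|,\tau)$ and $\varphi_\tau(z)=\prod_j\phi(z_j-\gamma_j\tau)$. Let
\[
\tilde r(z\mid\tau)=\varphi_\tau(z)\Big(\sum_i\pi_iW_i\Big)\Big(1-\sum_j\gamma_j\sin(\tau z_j)\Big),\qquad
M(\tau)=\int\tilde r(z\mid\tau)\,dz,\qquad r=\frac{\tilde r}{M}.
\]
The last factor of $\tilde r$ cancels the derivative of $\varphi_\tau$ at $\tau=0$. The middle factor decreases in $|\tau|$ fast enough to absorb the remainder when a coordinate is large. Set $q=r-\tau^{-1}\partial_\tau r$ for $\tau\ne0$, and $q=r$ for $\tau=0$.

For $\tau$ in a bounded set, $\tilde r$ and $\partial_\tau\tilde r$ are dominated by a multiple of $(1+\|z\|^2)e^{(\beta-1/4)\|z\|^2}$. We may therefore differentiate $M$ under the integral, $r$ has the stated regularity, and \eqref{eq:ode} holds. It remains to show that $r$ and $q$ are $3$-sparse channels. Both are unchanged under $(z,\tau)\mapsto(-z,-\tau)$, so we take $\tau>0$. The argument for $r$ also applies at $\tau=0$.

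\emph{Step 2: expansion over triples.} We have $\partial_\tau\log\varphi_\tau=\sum_l\gamma_lz_l-\tau\|\gamma\|_2^2$. The product rule gives
\[
\tilde r=\varphi_\tau\sum_{i,j,l}\pi_i\pi_j\pi_l\,H_{ijl},\qquad
-\frac{\partial_\tau\tilde r}{\tau}=\varphi_\tau\sum_{i,j,l}\pi_i\pi_j\pi_l\,G_{ijl},
\]
where repeated indices are allowed and
\begin{align*}
H_{ijl}&=W_i\,\big(1-\Gamma\sin(\tau z_j)\big),\\
G_{ijl}&=\Big(\frac{\beta d_i}{\tau}+\|\gamma\|_2^2\Big)H_{ijl}-\frac{W_i\,D_{jl}}{\tau},\\
D_{jl}&=\Gamma z_j\big(1-\cos(\tau z_j)\big)-\Gamma^2z_l\sin(\tau z_j).
\end{align*}
For $\iota=(i,j,l)$, put $\pi_\iota=\pi_i\pi_j\pi_l$. Let $\bar H_\iota$ and $\bar G_\iota$ be the averages of $H$ and $G$ over the six permutations of the three positions. Replacing $H$ and $G$ by these averages leaves both sums unchanged.

\emph{Step 3: pointwise bounds.} Fix $\iota$. Let $x=\max(|z_i|,|z_j|,|z_l|)$, $W_*=W(x,\tau)$ and $d_*=d(x,\tau)$. From $|1-\cos u|\le2\min(1,|u|)$ and $|\sin u|\le\min(1,|u|)$, we get, for every permutation,
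\[
|D|\le3\Gamma\,\omega(x,\tau)\le\frac\beta6\,(d_*+\tau).
\]
The first term of $G$ is always nonnegative. In at least two of the six permutations, the first index attains the maximum $x$, and this term is then at least $\beta d_*W_*/(2\tau)$. Therefore
\begin{equation}\label{eq:G}
\bar G_\iota\ \ge\ \frac{\beta d_*W_*}{6\tau}-\frac{\beta W_*(d_*+\tau)}{6\tau}=-\frac\beta6W_*,
\qquad |\bar G_\iota|\le3\beta W_*\Big(1+\frac{d_*}\tau\Big).
\end{equation}
Since $W\ge1$, we also have
\begin{equation}\label{eq:H}
(1-\Gamma)\,\frac{W_*+2}3\ \le\ \bar H_\iota\ \le\ (1+\Gamma)W_* .
\end{equation}

\emph{Step 4: moments.} Let $\E_\tau$ denote expectation under $\varphi_\tau$. Let $\eta_*$ be the maximum of $|z_a-\gamma_a\tau|$ over $a\in\{i,j,l\}$, which is a maximum of at most three absolute standard normal variables. Then $x\le\tau/2+\eta_*$. If $x>\tau$, this gives $x\le2\eta_*$. If $x\le\tau$, then $W_*=1$ and $d_*=0$. In both cases,
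\[
W_*\le e^{4\beta\eta_*^2}\le1+4\beta\eta_*^2e^{\eta_*^2/4},\qquad d_*/\tau\le4\eta_*^2 .
\]
By \eqref{eq:G} and \eqref{eq:H}, $\E_\tau\bar H_\iota=1+O(\beta)$ and $\E_\tau|\bar G_\iota|=O(\beta)$. Consequently,
\begin{equation}\label{eq:M}
M=\sum_\iota\pi_\iota\E_\tau\bar H_\iota=1+O(\beta),\qquad
-\frac{M'}\tau=\sum_\iota\pi_\iota\E_\tau\bar G_\iota=O(\beta).
\end{equation}

\emph{Step 5: constant mixture weights.} Both $r$ and $q$ have the form $\varphi_\tau\sum_\iota\pi_\iota F_\iota$, with
\[
F_\iota=\frac{\bar H_\iota}M\quad\text{for }r,\qquad
F_\iota=\frac1M\Big\{\Big(1+\frac{M'}{\tau M}\Big)\bar H_\iota+\bar G_\iota\Big\}\quad\text{for }q .
\]
In both cases, \eqref{eq:G}--\eqref{eq:M} yield, for small $\beta$,
\[
F_\iota\ge(1-O(\beta))\,\frac{W_*+2}3,\qquad \E_\tau F_\iota=1+O(\beta),\qquad \sum_\iota\pi_\iota\E_\tau F_\iota=1 .
\]
Fix $\beta$ so small that $F_\iota\ge1/2$ and $\E_\tau F_\iota\le3/2$. The function $\tilde F_\iota=F_\iota+1-\E_\tau F_\iota$ is then nonnegative, has $\E_\tau\tilde F_\iota=1$, and depends on $z$ only through $z_i,z_j,z_l$. So $\varphi_\tau\tilde F_\iota$ is a channel with targets $\{i,j,l\}$. Finally, $\sum_\iota\pi_\iota\tilde F_\iota=\sum_\iota\pi_\iota F_\iota$, and the weights $\pi_\iota$ do not depend on $\tau$.
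\end{proof}

\paragraph{Forming blocks.}
Let $n=\lceil16\Lambda/\kappa^2\rceil$ and $t=\sqrt n/\kappa\ge\sqrt\Lambda$. By \eqref{eq:Lambda}, $U(\sqrt\Lambda)\le2\Lambda$. Concavity then gives $U(t)\le2t\sqrt\Lambda\le n/2$.

Give child $j$ the size $\min(1,t\gamma_j)$. Start from singletons, and keep merging two blocks as long as there are two whose total size is at most $1$. At the end, either one block remains, or the average size of a block exceeds $1/2$. In both cases there are at most $n$ blocks. Add empty blocks to obtain a partition $J_1,\dots,J_n$. Each nonempty block is a singleton or satisfies $\sum_{j\in J_i}\sqrt n\,\gamma_j\le\kappa$.

\paragraph{Combining the blocks.}
Put $\tau=\eps/\sqrt n$, so that $\gamma_j\eps=(\sqrt n\gamma_j)\tau$. For a block with at least two elements, take $r_i,q_i$ from Lemma~\ref{lem:three} with the strengths $\sqrt n\gamma_j$. For a singleton, take $r_i=q_i=\phi$, which is a channel with one target. For an empty block, take $r_i=q_i=1$. All these pairs satisfy \eqref{eq:ode}. Define
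\[
R(z\mid\eps)=\prod_{i=1}^nr_i(z_{J_i}\mid\tau),\qquad
Q(z\mid\eps)=\frac1n\sum_{i=1}^nq_i(z_{J_i}\mid\tau)\prod_{l\ne i}r_l(z_{J_l}\mid\tau).
\]
Then $Q$ is a $3n$-sparse channel. By \eqref{eq:ode} and the product rule, $\partial_\eps R=\eps(R-Q)$ for $\eps\ne0$. Equivalently,
\[
\eps\,\phi(\eps)\,Q(z\mid\eps)=-\partial_\eps\big\{\phi(\eps)R(z\mid\eps)\big\}.
\]
Integrate over $\eps\in(0,a]$ and over $\eps\in[-a,0)$, and then over $z$ in a Borel set $A$. The integrand has constant sign on each interval, so Tonelli's theorem applies. The boundary terms at $0$ cancel by continuity of $R$. If $Z$ is drawn from $Q$, we obtain
\[
\big|\E[\eps\,1\{|\eps|\le a,\ Z\in A\}]\big|=\phi(a)\,\Big|\int_A\big\{R(z\mid-a)-R(z\mid a)\big\}\,dz\Big|\le\phi(a).
\]
Letting $a\to\infty$ gives $\E[\eps\mid Z]=0$. Hence $k^*\le3n$, which is the claim with $C=16/\kappa^2$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

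If $2k\ge m$, then $\delta_k=1$ and the result follows from Theorem~\ref{thm:cover}(i). Let $2k<m$, and write $\delta=\delta_k$, $x_j=\gamma_j\delta$, $\xi=x_{2k+1}$ and $B=B_k(\delta)$.

\paragraph{Upper bound.}
The case $\delta^2\ge1/2$ is immediate, so assume $\Psi_k(\delta)>1/2$. With $\bar B=\max(1,B)$, we have
\begin{equation}\label{eq:signal}
\sum_{j>2k}\min(x_j^2,\,x_j/\bar B)\ge\tfrac12 .
\end{equation}
Indeed, if $B\ge1$ or $\xi\le1$, each term is at least the corresponding term of $\Psi_k(\delta)$. Otherwise, the first term is $\xi>1$.

We also need an elementary bound. If $s\in\{-1,1\}$ equals $1$ with probability $\Phi(y)$, where $y\ge0$, then
\begin{equation}\label{eq:mgf}
\log\E e^{-us}\le-\tfrac15\,u\min(1,y)\qquad(0\le u\le y/2).
\end{equation}
To see this, let $u^*(y)=\frac12\log(\Phi(y)/\bar\Phi(y))$. Comparing the Gaussian measure of a square with that of its inscribed disc gives $(2\Phi(y)-1)^2\ge1-e^{-y^2/2}$, that is, $4\Phi(y)\bar\Phi(y)\le e^{-y^2/2}$. So $u^*$ has derivative $\phi/(2\Phi\bar\Phi)\ge\sqrt{2/\pi}$, and $u^*(y)\ge3y/4$. The derivative in $u$ of the left side of \eqref{eq:mgf} is $-\tanh(u^*(y)-u)\le-\tanh(y/4)\le-\min(1,y)/5$. This proves \eqref{eq:mgf}.

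Fix a task in $\cP_k$ and $t\ge2$. Let $\tilde\eta_j=Z_j-\gamma_j\eps$ if $j$ is not a target, and let $\tilde\eta_j$ be a new independent standard normal variable if it is. Put $s_j=1$ if $\tilde\eta_j\le tx_j$, and $s_j=-1$ otherwise. The $s_j$ are independent by Lemma~\ref{lem:red}(a).

If $\hat\eps>\eps+t\delta$, then the indices with $Z_j-\gamma_j\eps>tx_j$ carry at least half of the weight. There are at most $k$ targets and all weights are at most $1$, so $\sum_jw_js_j\le2k$. Equivalently, $\sum_{j>2k}w_js_j\le\sum_{j\le2k}(1-s_j)$. Let $a=\max(1,t\xi)$ and $\lambda=a/(2\bar B)$. By Markov's inequality,
\begin{equation}\label{eq:chernoff}
\PP^T(\hat\eps>\eps+t\delta)\le\prod_{j\le2k}\E e^{\lambda(1-s_j)}\ \prod_{j>2k}\E e^{-\lambda w_js_j}.
\end{equation}

For $j\le2k$, we have $x_j\ge\xi$ and hence $\bar\Phi(tx_j)\le\frac12e^{-x_j^2}e^{-t^2\xi^2/4}$. By convexity, $e^{2\lambda}-1\le e^a/\bar B$. Since $a-t^2\xi^2/4\le1$, the first product is at most
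\[
\exp\Big((e^{2\lambda}-1)\sum_{j\le2k}\bar\Phi(tx_j)\Big)\le\exp\big(\tfrac12e^{a-t^2\xi^2/4}\big)\le e^{e/2}<4 .
\]

For $j>2k$, the inequality $a\le t\max(1,\xi)$ gives $\lambda w_j\le tx_j/2$. We claim that
\[
\lambda w_j\min(1,tx_j)\ge\tfrac t2\min(x_j^2,\,x_j/\bar B).
\]
If $w_j=1$ or $\xi\le1$, this follows from $a\min(1,tx_j)\ge tx_j$. In the remaining case, $\lambda w_j=tx_j/2$, and the left side is at least $\frac t2\min(x_j,x_j^2)$. By \eqref{eq:mgf} and \eqref{eq:signal}, the second product in \eqref{eq:chernoff} is thus at most $e^{-t/20}$.

The lower tail is treated in the same way. Hence $\PP^T(|\hat\eps-\eps|>t\delta)\le8e^{-t/20}$ for all $t\ge2$, and integration gives $\cE_{\PP^T}(f_k)\le C\sigma^2\delta^2$.

\paragraph{Lower bound.}
Let $\Delta=\delta/8$ and $\Theta=\bigcup_{i\in\mathbb Z}[2i\Delta,(2i+1)\Delta)$. Each $\eps$ has a unique representation $\theta+a\Delta$ with $\theta\in\Theta$ and $a\in\{0,1\}$. We construct a $k$-sparse channel whose laws $Q_\theta^a$ at these inputs satisfy
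\begin{equation}\label{eq:overlap}
1-\mathrm{TV}(Q_\theta^0,Q_\theta^1)\ge c_0\qquad(\theta\in\Theta)
\end{equation}
for a universal $c_0>0$. This suffices. Indeed, $(\theta-h)^2+(\theta+\Delta-h)^2\ge\Delta^2/2$ for all real $h$, and $\Theta\cap[0,1]$ has Lebesgue measure at least $1/2$. Hence $\E\operatorname{Var}(\eps\mid Z)\ge c_0\phi(2)\Delta^2/4$, and Lemma~\ref{lem:red}(c) applies.

If two Gaussian laws with identity covariance have means at distance $x/8$, then
\begin{equation}\label{eq:tv}
\mathrm{TV}\le x/20,\qquad 1-\mathrm{TV}\ge\tfrac12e^{-x^2/128}.
\end{equation}
The first bound follows from $\mathrm{TV}=2\Phi(x/16)-1$. The second is the inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ \citep[Lemma~2.6]{tsybakov}.

Let $p_j^a$ be the normal density with mean $\gamma_j(\theta+a\Delta)$ and variance $1$, and let $T_j=\mathrm{TV}(p_j^0,p_j^1)$. We use two operations, applied independently to disjoint sets of children.
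\begin{itemize}
\item \emph{Pairing $i$ and $j$.} A fair coin selects one of them as a target, which is drawn from its density $p^{1-a}$. For both values of $a$, the pair has density $\frac12(p_i^0\otimes p_j^1+p_i^1\otimes p_j^0)$.
\item \emph{Masking $j$.} With probability $c_j=T_j/(1+T_j)$, the child is a target and is drawn from $(p_j^{1-a}-p_j^a)^+/T_j$. For both values of $a$, it has density $\max(p_j^0,p_j^1)/(1+T_j)$. This is the classical contamination argument \citep{huber,chen}.
\end{itemize}
The law of the set of targets does not depend on $(\theta,a)$. Let $B_0\ge4$ be a large universal constant.

\emph{Case $B\le B_0$.} From $\Psi_k(\delta)\le1$ we get $x_j^2\le1+B_0x_j$, and hence $x_j\le1+B_0$, for $j>2k$. It follows that $\sum_{j>2k}x_j^2\le1+B_0(1+B_0)$. Pair the first $2k$ children and leave the others unchanged. This uses $k$ targets, and \eqref{eq:tv} gives \eqref{eq:overlap}.

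\emph{Case $B>B_0$.} The numbers $\alpha_i=\exp(-x_{2k+1-i}^2)$, $1\le i\le2k$, are nonincreasing and sum to $B$. Let $\ell$ be the largest $i$ with $\alpha_i\ge i^{-2}$. It exists because $\sum_ii^{-2}<2<B$. With $\Sigma=\sum_{i\le\ell}\alpha_i^{1/8}$, we have
\[
\ell\ge\Sigma\ge\sum_{i\le\ell}\alpha_i\ge B-2,\qquad \Sigma\ge\ell\,\alpha_\ell^{1/8}\ge\ell^{3/4}.
\]
Let $\ell'\le2k$ be the even element of $\{\ell,\ell+1\}$. Pair the first $2k-\ell'$ children, which uses $k-\ell'/2$ targets. Mask the next $\ell'$ children, and also every $j>2k$ with $x_jB>1$. Leave the rest unchanged.

Since $\Psi_k(\delta)\le1$, the masked children with $j>2k$ satisfy $\sum x_j\le2B$, and the unchanged children satisfy $\sum x_j^2\le2$. By \eqref{eq:tv}, the two resulting laws are at total variation distance at most $\sqrt2/20<1/10$.

It remains to enforce the bound on the number of targets. Let $L$ be the number of targets created by masking. From \eqref{eq:tv},
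\[
c_j\le\frac{x_j}{20},\qquad \frac12-c_j\ge\frac{1-T_j}4\ge\frac18e^{-x_j^2/8}.
\]
Therefore
\[
\E L\le\frac{\ell'}2-\frac\Sigma8+\frac B{10}\le\frac{\ell'}2-\frac\Sigma{40}+\frac15,\qquad \operatorname{Var}L\le\E L\le\ell .
\]
By Chebyshev's inequality, the event $L\ge\ell'/2+1$ has probability at most $1600\,\ell/\Sigma^2\le1600/\sqrt{B_0-2}$. This is at most $1/10$ for large $B_0$. We condition the set of targets on $L\le\ell'/2$. Its law still does not depend on $\eps$, so the result is a $k$-sparse channel. Each of the two laws moves by at most $1/10$ in total variation, and the left side of \eqref{eq:overlap} is at least $7/10$. \qed

\end{document}
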